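# Provable Benefit of Adam and SignGD: Separations at Every Learning Rate Under Heavy-Tailed Class Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinate-wise optimizers learn rare tokens much faster than gradient descent (GD). Yadav, Xie, Wang and Li proved such a separation between SignGD and GD on the softmax unigram model with $d$ Zipfian tokens. Their lower bound vanishes for large learning rates, and they left normalized GD and Adam open. We prove separations in all three cases. At any fixed accuracy and for every learning rate, GD with or without momentum needs $d^{1/2-o(1)}$ iterations, and an accelerated method matches our bound within a factor $O(\log d)$. Normalized GD needs $d^{1/4-o(1)}$ iterations for every learning rate. In contrast, Adam with any fixed $\beta_1<\beta_2$ reaches loss $\epsilon$ in $O(\log d/\sqrt\epsilon)$ iterations. We also make both sides of the original separation tight up to constants. GD with stepsize $\eta\le2$ takes $\Theta(\eta^{-1}d\log d\,e^{-\sqrt{2\epsilon\log d}})$ iterations, and SignGD with its best schedule takes $\Theta(\log d/\log\log d)$.

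## 1 Introduction

Adam (Kingma and Ba, 2015) trains language models much faster than GD, even with full batches. Kunstner et al. (2024) traced much of this gap to the heavy tail of token frequencies. Yadav et al. (2025) reduced the phenomenon to fitting one softmax to Zipf's law, and proved two bounds:

- SignGD has error $O((\log d)^2\log T/T)$ after $T$ steps.
- GD with constant stepsize $\eta<d/2$ needs $\Omega_\epsilon(\eta^{-1}d^{1-A\epsilon}\log d)$ steps to reach a small error $\epsilon$, where $A\approx100$.

These bounds do not exclude that a large stepsize, momentum or normalization closes the gap. They also do not cover Adam, whose advantage on this model, as the same authors show, cannot be derived from adaptive smoothness. We therefore ask:

> *Does the separation survive tuning of the Euclidean method, and does it hold for Adam itself?*

We answer both questions positively. Let $H=\sum_{i\le d}1/i$ and

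$$N_\epsilon:=dH\,e^{-\sqrt{2\epsilon H}}=d^{1-o(1)}.$$

Our contributions are as follows.

1. In Section 4.1, we show that GD with stepsize $\eta\le 2$ reaches loss $\epsilon$ in $\Theta(N_\epsilon/\eta)$ iterations, for every fixed $\epsilon>0$ (Theorem 4.1).
2. In Section 4.2, we identify a second bottleneck, caused by frequent tokens, which rules out large learning rates. It gives the complexity $\widetilde\Theta(\sqrt{N_\epsilon})$ for a class containing GD, heavy ball and Nesterov's method (Theorem 4.3). It also gives the lower bound $\widetilde\Omega(N_\epsilon^{1/4})$ for normalized GD (Theorem 4.4).
3. In Section 4.3, we improve the fixed-step SignGD rate to $O((\log d)^2/T^2)$. With step decay, $O(\log d/\log\log d+\log(1/\epsilon))$ iterations suffice, and no schedule has better dependence on $d$ (Theorems 4.6 and 4.7).
4. In Section 5, we prove that Adam with a constant learning rate reaches loss $\epsilon$ in $O(\log d/\sqrt\epsilon)$ iterations (Theorem 5.1 and Corollary 5.2).

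## 2 Related Work

**Simplified language models.** Kunstner and Bach (2025) derive scaling laws for a bigram model with squared loss. After Yadav et al. (2025), the closest work is Benhaim et al. (2026), who treat that model with cross-entropy. They find the limiting relative error of GD at locally stable stepsizes, which already identifies the exponent of $d$ in that regime. Theorem 4.1 determines the unigram iteration count up to a constant factor.

For sign descent, Benhaim et al. predict a $1/T^2$ rate from an unproved random model of the residuals. We prove an upper bound of that order unconditionally, and show that the model fails at very short horizons. They also anticipate a square-root gain from momentum. Theorem 4.3 proves this gain, and its optimality, on the unigram model.

**Large and normalized steps.** Steps beyond the stability threshold can accelerate GD on logistic losses (Wu et al., 2024; Musat and Boumal, 2026). Local instability therefore does not by itself give a lower bound. Our head bottleneck resembles the chain constructions of oracle complexity (Nesterov, 2004), in which each gradient exposes one new coordinate. Here the chain is created by the large steps.

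**Adam.** Vaswani et al. (2026) separate Adam from GD on separable logistic regression, where the loss has no minimizer. In our model the gradients change sign near a finite minimizer. We use two known ideas. Adam resembles SignGD when gradients vary slowly (e.g., Zhang et al., 2024). Its average update size is also controlled by the growth of its second moment (Xie and Li, 2024); Lemma C.1 is a one-step form of that estimate.

## 3 The Softmax Unigram Model

Following Yadav et al. (2025), we minimize

$$\boxed{f(\theta)=\mathrm{KL}\big(p\,\|\,\mathrm{softmax}(\theta)\big)},\qquad\theta\in\mathbb R^d .$$

**Definition 3.1 (Zipfian setting).** The target is $p_i=1/(iH)$ for $i\in[d]$, and $\theta_0=0$.

We work in this setting unless stated otherwise. The function $f$ is convex, has minimum $0$, and is $\frac12$-smooth in $\ell_2$. Also $f(0)\sim\frac12\log d$ (Yadav et al., 2025, Lemmas A.1 and A.2).

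**Notation.** Write $q_t=\mathrm{softmax}(\theta_t)$ and $g_t=\nabla f(\theta_t)=q_t-p$. Operations on vectors act coordinate-wise, and $\mathbb E_px=\sum_ip_ix_i$. As in Yadav et al., we track the residual and its span:

$$r_t=\log(q_t/p),\qquad V_t=\max_ir_{t,i}-\min_ir_{t,i}.$$

In the Zipfian setting $V_0=\log d$. For any target, Hoeffding's lemma gives

$$f(\theta_t)=\log\mathbb E_pe^{r_t}-\mathbb E_pr_t\le V_t^2/8.\tag{1}$$

## 4 Deterministic Softmax Unigram Analysis

In Sections 4.1 and 4.2, $\epsilon>0$ is fixed and $d$ exceeds a threshold that depends only on $\epsilon$.

### 4.1 Failure of Small Steps: The Tail Bottleneck

**Definition 4.1 (Euclidean run).** A sequence $\theta_0=0,\theta_1,\dots,\theta_T$ is a *Euclidean run* if

$$\theta_t=-\sum_{s<t}h_{t,s}\,g_s\qquad\text{with all }h_{t,s}\ge0 .$$

Its *budget* at time $t$ is $S_t=\sum_{s<t}h_{t,s}$. The weights may depend arbitrarily on $d$ and on the trajectory.

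**Theorem 4.1 (Sharp GD complexity).** *Every Euclidean run with $f(\theta_T)\le\epsilon$ has $S_T\ge N_\epsilon/3$. For GD with constant stepsize $0<\eta\le2$,*

$$\frac{N_\epsilon}{3\eta}\le\min\{T:f(\theta_T)\le\epsilon\}\le\Big\lceil\frac{3N_\epsilon}{2\eta}\Big\rceil .$$

The proof is in Appendix A.1. Both bounds compare the iterate with a point that fits the frequent tokens exactly and is uniform on the others.

### 4.2 Failure of Large Steps: The Head Bottleneck

A large learning rate supplies the required budget quickly. The next lemma shows that the model then puts almost all its mass on the first few tokens.

**Lemma 4.2 (Head bottleneck).** *Let $1\le t\le\sqrt d$. Suppose a Euclidean run satisfies*

$$S_s\ge10Hs^2\log d\quad\text{and}\quad S_{s'}\le d^2S_s\qquad\text{for all }1\le s\le s'\le t.$$

*Then $q_{t,i}\le d^{-4}$ for every $i>t$, and $f(\theta_t)\ge\frac12\log d$.*

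The proof is in Appendix A.2. Large steps spread the head logits far apart. Among tokens not yet corrected, only the most frequent can receive noticeable probability, so each iteration corrects at most one new token.

**Definition 4.2 (Regular run).** A Euclidean run is *$\gamma$-regular* if $S_t/t^2\le\gamma S_s/s^2$ for all $1\le s\le t\le T$.

If $(S_{t+1}-S_t)/(t+1)$ is nonincreasing, so is its weighted running average $2S_t/(t(t+1))$, and the run is $1$-regular. This covers the following methods, however large their learning rates:

- GD with $\eta_t/(t+1)$ nonincreasing, which includes linear warm-up followed by any decay.
- Heavy ball, $\theta_{t+1}=\theta_t-\eta_tm_t$ with $m_t=\beta m_{t-1}+g_t$ and $m_{-1}=0$, for any $\beta\in[0,1]$ and nonincreasing $\eta_t$.
- Nesterov momentum, $\theta_{t+1}=\theta_t-\eta_t(g_t+\beta m_t)$, under the same conditions.

**Theorem 4.3 (Momentum methods at every learning rate).** *Let $1\le\gamma\le d$. Every $\gamma$-regular run with $f(\theta_T)\le\epsilon$ has*

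$$T\ge\frac{\sqrt{N_\epsilon/\gamma}}{6\log d}.$$

*Conversely, accelerated gradient descent gives a $4$-regular run with $f(\theta_T)\le\epsilon$ at $T=\lceil\sqrt{3N_\epsilon}\rceil$.*

Normalized GD need not be regular, since its effective stepsize depends on the gradient. The head bottleneck still applies.

**Theorem 4.4 (Normalized GD lower bound).** *Let $\theta_{t+1}=\theta_t-\eta_tm_t/\|m_t\|_2$, where $\eta_0\ge\eta_1\ge\dots>0$ and $m_t$ is any convex combination of $g_0,\dots,g_t$. No step is taken if $m_t=0$. If $f(\theta_T)\le\epsilon$, then*

$$T\ge\max\left\{\frac{N_\epsilon^{1/4}}{(\log d)^{5/4}},\ \frac1{\eta_0}\sqrt{\frac{N_\epsilon}{\log d}}\right\}.$$

The choice $m_t=g_t$ is normalized GD, and other choices add momentum. Both theorems are proved in Appendix A.3.

**Remark (the weights must be restricted).** No polynomial lower bound holds for arbitrary linear combinations of gradients. Up to a constant vector, $\nabla f(\lambda g_0)-g_0$ is a positive multiple of $e^{-\lambda p}$. For $h\in(0,1)$, put $\lambda_j=he^{jh}$ and take the least $n$ with $\lambda_n\ge1/(hp_d)$. Comparing a monotone Riemann sum with its integral gives

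$$-h\sum_{j=0}^{n-1}e^{-\lambda_jp_i}=-\int_{hp_i}^{\lambda_np_i}\frac{e^{-y}}y\,dy+O(h)=\log p_i+c_h+O(h),$$

with $c_h$ independent of $i$. By (1), a signed combination of $O(h^{-1}\log(d/h))$ gradients has loss $O(h^2)$.

### 4.3 Success of SignGD

SignGD updates $\theta_{t+1}=\theta_t-\eta_t\,\mathrm{sign}(g_t)$, with $\mathrm{sign}(0)=0$. Yadav et al. show that the span $V_t$ stays bounded. We show that it contracts.

**Lemma 4.5 (Span contraction).** *Let $p$ be any positive target and $\theta_0$ any starting point. Let $n\ge7$ satisfy $(n-2)\log\frac{n-2}4>\eta$. After $n$ SignGD steps of size $\eta>0$,*

$$V_n\le\max\{V_0-\eta/2,\ 2\eta\}.$$

**Theorem 4.6 (SignGD upper bounds).** *Let $p$ be any positive target and $\theta_0$ any starting point.*

*(a) For $T\ge\max\{7,14V_0\}$, the constant stepsize $\eta=14V_0/T$ gives $f(\theta_T)\le98V_0^2/T^2$.*

*(b) A nonincreasing schedule that depends only on $V_0$ reaches every loss $\epsilon\in(0,\frac12]$ within $O\big(V_0/\log(2+V_0)+\log(1/\epsilon)\big)$ iterations.*

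**Theorem 4.7 (SignGD lower bound).** *Fix $\tau\in(0,1)$. In the Zipfian setting, for all real stepsizes $\eta_t$ and all $T\le\tau\log d/\log\log d$,*

$$f(\theta_T)\ge\big((1-\tau)^2-o(1)\big)f(0).$$

The proofs are in Appendix B. At fixed accuracy, optimally scheduled SignGD thus takes $\Theta(\log d/\log\log d)$ iterations.

In the bigram model of Benhaim et al. (2026), each column follows this same iteration. Their Assumption 4.4 predicts relative error $\sim1/T$ when $T\ll\log d$. By Theorem 4.7, that assumption cannot hold for $2\le T=o(\log d/\log\log d)$.

## 5 Extending the Analysis to Adam

Let $\mathrm{avg}_\beta(g)_t=\sum_{s=0}^t\beta^{t-s}g_s\big/\sum_{s=0}^t\beta^{t-s}$. Bias-corrected Adam with stability constant $\xi$ is

$$\theta_{t+1}=\theta_t-\eta u_t,\qquad u_t=\frac{\mathrm{avg}_{\beta_1}(g)_t}{\sqrt{\mathrm{avg}_{\beta_2}(g^2)_t}+\xi}.$$

**Theorem 5.1 (Adam upper bound).** *For every $0\le\beta_1<\beta_2<1$ there are $C,\bar\eta>0$, depending only on $(\beta_1,\beta_2)$, with the following property. Take any positive target $p$, any $\theta_0$, any $0<\eta\le\bar\eta$ and any $0<\xi\le\eta\min_ip_i$. Then*

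$$f(\theta_{t_0})\le C\eta^2\qquad\text{for some }t_0\le C\big(V_0/\eta+\log(1/\xi)\big).$$

*After $t_0$, this accuracy recurs at least once every $C\log(1/\xi)$ steps, and every iterate satisfies $f(\theta_t)\le C\eta^2\log^2(1/\xi)$.*

In the Zipfian setting with $\xi=\eta p_d$, we have $\log(1/\xi)=O(V_0/\eta)$. Substituting gives the following rates.

**Corollary 5.2 (Adam under Zipf's law).** *Fix $\beta_1<\beta_2$ and set $\xi=\eta p_d$. For $\epsilon\le1$, a suitable $\eta=\Theta(\sqrt\epsilon)$ reaches loss $\epsilon$ in $O(\log d/\sqrt\epsilon)$ iterations. For $T$ above a constant multiple of $\log d$, a suitable $\eta=\Theta(\log d/T)$ gives*

$$f(\theta_T)=O\big((\log d)^2\log^2(dT)/T^2\big).$$

Adam is therefore separated from every method in Theorems 4.3 and 4.4 (with $\gamma$ fixed), at all of their learning rates.

The proof is in Appendix C. A badly fitted logit moves toward its target at speed about $\eta$. The difficulty is that the well-fitted logits might drift away together at the same speed, carrying the target with them. Because the coordinates of the gradient sum to zero, such a drift forces an average of Adam's second moments to grow geometrically. That average is bounded, so the drift cannot last.

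## 6 Conclusion and Future Directions

On the softmax unigram model, Adam and SignGD reach fixed accuracy in $O(\log d)$ iterations. GD, momentum methods and normalized GD need polynomially many at every learning rate.

Some gaps remain. The exponent $1/4$ for normalized GD does not match the $\widetilde O(d)$ upper bound of Yadav et al. The exponent $1/2$ is tight for regular runs as a class, but we do not know whether plain GD attains it, or what irregular schedules can achieve. Our Adam constants are large and not uniform in $(\beta_1,\beta_2)$, and the case $\beta_1=\beta_2>0$ is not covered. All our results use exact gradients; mini-batches create further difficulties for rare tokens (Kar, 2026).

## Appendix A. Proofs for Euclidean Methods

Write $N=N_\epsilon$ and $\rho=\sqrt{2\epsilon H}$. Norms are Euclidean. As $d\to\infty$ we have $\rho\to\infty$, and eventually $N\le d$.

### A.1 Proof of Theorem 4.1

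For $a\in\{-1,1\}$, let $k=\lceil de^{-\rho-a}/\rho\rceil$ and $\mu=\sum_{i>k}p_i$. Then $k=d^{1-o(1)}$ and $kH\rho\sim e^{-a}N$. Define

$$\omega_i=\log\frac{p_i(d-k)}\mu\quad(i\le k),\qquad\omega_i=0\quad(i>k).$$

The distribution $\mathrm{softmax}(\omega)$ equals $p_i$ for $i\le k$ and $\mu/(d-k)$ for $i>k$.

**Lemma A.1 (Comparison point).** *We have $f(\omega)=\epsilon+(a+o(1))\rho/H$, $\ \|\omega\|^2\sim k\rho^2$, and $\mu/(d-k)=o(1/(kH^2))$.*

*Proof.* Put $\ell=\log(d/k)=\rho+\log\rho+a+o(1)$, so that $\ell-\log\ell=\rho+a+o(1)$. Integral comparison gives

$$H\mu=\ell+O(1/k),\qquad\sum_{i>k}\frac1i\log\frac di=\frac{\ell^2}2+O(\ell/k).$$

Hence

$$Hf(\omega)=\sum_{i>k}\frac1i\log\frac{d-k}{iH\mu}=\frac{\ell^2}2-\ell\log\ell+o(1)=\frac{(\ell-\log\ell)^2}2+o(\rho)=\epsilon H+a\rho+o(\rho).$$

For $i\le k$ we have $\omega_i=\omega_k+\log(k/i)$, where $\omega_k=\rho+O(1)$ and $\sum_{i\le k}\log^2(k/i)\le2k$. This gives the norm. Finally, $kH^2\mu/(d-k)=O(H\ell e^{-\ell})=o(1)$. ∎

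**Lower bound.** Take $a=1$ and $\nu=-\nabla f(\omega)$. Then $\nu_i=p_i-\mu/(d-k)$ for $i>k$, and $\nu_i=0$ otherwise. In particular $\langle\nu,\omega\rangle=0$, so convexity gives $f(\theta)\ge f(\omega)-\langle\nu,\theta\rangle$. Thus

$$f(\theta)\le\epsilon\ \Longrightarrow\ \langle\nu,\theta\rangle\ge(1-o(1))\rho/H.\tag{2}$$

For every probability vector $q$,

$$\langle\nu,p-q\rangle\le\sum_{i>k}p_i^2+\frac\mu{d-k}\le\frac{1+o(1)}{kH^2}.$$

Summing with the weights $h_{T,s}$ and using (2) gives $S_T\ge(1-o(1))kH\rho\ge N/3$. For GD, $S_T=\eta T$.

Since $\|\nu\|^2\le\sum_{i>k}p_i^2\le1/(kH^2)$, (2) also yields

$$f(\theta)\le\epsilon\ \Longrightarrow\ \|\theta\|^2\ge\rho N/(3H).\tag{3}$$

**Upper bound.** Take $a=-1$. By Lemma A.1,

$$f(\omega)+\frac{\|\omega\|^2}{3N}=\epsilon-\Big(1-\frac e3-o(1)\Big)\frac\rho H\le\epsilon.\tag{4}$$

For $\eta\le2$, smoothness gives $f(\theta_{t+1})\le f(\theta_t)-\frac\eta2\|g_t\|^2$. With convexity, this implies

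$$\|\theta_{t+1}-\omega\|^2\le\|\theta_t-\omega\|^2-2\eta\big(f(\theta_{t+1})-f(\omega)\big).$$

Summing, and using that the loss decreases, gives $f(\theta_T)\le f(\omega)+\|\omega\|^2/(2\eta T)$. By (4), this is at most $\epsilon$ once $2\eta T\ge3N$. ∎

### A.2 Proof of Lemma 4.2

Put $\Gamma_s=S_s/(2Hs^2)\ge5\log d$. For $1\le s\le s'\le t$,

$$S_{s'}e^{1-\Gamma_s}\le2Hd^3\,\Gamma_se^{1-\Gamma_s}\le10eHd^{-2}\log d\le1.\tag{5}$$

We prove by induction on $n=1,\dots,t$ that $q_{n,i}\le e^{1-\Gamma_n}$ for all $i>n$. Since $q_0$ is uniform,

$$\theta_{n,i}-\theta_{n,n}=-S_n(p_n-p_i)+\sum_{s=1}^{n-1}h_{n,s}(q_{s,n}-q_{s,i}).$$

The first term is at most $-\Gamma_n$, because $p_n-p_i\ge1/(2Hn^2)$. For $1\le s<n$, the induction hypothesis and (5) give $q_{s,n}\le1/S_n$, so the sum is at most $1$. Therefore $q_{n,i}\le q_{n,i}/q_{n,n}\le e^{1-\Gamma_n}$, which completes the induction.

In particular, $q_{t,i}\le d^{-4}$ for $i>t$. The entropy of $p$ is at most $\log d$, so

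$$f(\theta_t)\ge4\log d\sum_{i>\sqrt d}p_i-\log d=(1-o(1))\log d.\qquad∎$$

### A.3 Proofs of Theorems 4.3 and 4.4

**Theorem 4.3, lower bound.** We may assume $T\le\sqrt d$. Suppose $S_T\ge10\gamma HT^2\log d$. Regularity then gives $S_s\ge10Hs^2\log d$ and $S_{s'}\le\gamma T^2S_s\le d^2S_s$ for $1\le s\le s'\le T$. Lemma 4.2 now contradicts $f(\theta_T)\le\epsilon$. So, by Theorem 4.1,

$$N/3\le S_T<10\gamma HT^2\log d .$$

The claim follows because $30H\le36\log d$ for large $d$.

**Theorem 4.3, upper bound.** We use a standard form of acceleration (Tseng, 2008). Let $\alpha_t=t+1$, $A_t=t(t+1)/2$ and $x_0=z_0=0$. For $t<T$, set

$$\theta_t=\frac{A_tx_t+\alpha_tz_t}{A_{t+1}},\qquad z_{t+1}=z_t-\alpha_tg_t,\qquad x_{t+1}=\frac{A_tx_t+\alpha_tz_{t+1}}{A_{t+1}},$$

and output $\theta_T=x_T$.

All these points are nonnegative combinations of earlier negative gradients. The budget of $z_t$ is $A_t$. That of $x_t$ is $A_t^{-1}\sum_{s<t}\alpha_sA_{s+1}\in[A_t/2,A_t]$. Hence $t^2/4\le S_t\le t^2$, and the run is $4$-regular.

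Since $\alpha_t^2\le2A_{t+1}$, smoothness and convexity give

$$\begin{aligned}A_{t+1}f(x_{t+1})&\le A_tf(x_t)+\alpha_t\big(f(\theta_t)+\langle g_t,z_{t+1}-\theta_t\rangle\big)+\tfrac12\|z_{t+1}-z_t\|^2\\&\le A_tf(x_t)+\alpha_tf(\omega)+\tfrac12\|z_t-\omega\|^2-\tfrac12\|z_{t+1}-\omega\|^2 .\end{aligned}$$

Thus $f(\theta_T)\le f(\omega)+\|\omega\|^2/T^2$, and (4) finishes the proof. ∎

**Theorem 4.4.** Let $E_t=\sum_{s<t}\eta_s$. By (3),

$$\eta_0T\ge E_T\ge\|\theta_T\|\ge\sqrt{\rho N/(3H)}.\tag{6}$$

This gives the second bound. For the first, we may assume $T\le d^{1/4}$, so that $p_{T+1}\ge2/d$.

Suppose $E_T\ge15HT^2\log d$. We show by induction that $q_{t,T+1}\le1/d$ for $0\le t\le T$. This holds at $t=0$. Assume it holds at all times $s<t$. Then $g_{s,T+1}\le-1/d$ at those times, and hence $1/d\le\|m_s\|\le\sqrt2$.

The budget is $S_s=\sum_{j<s}\eta_j/\|m_j\|$, so $E_s/\sqrt2\le S_s\le dE_s$ for $s\le t$. As $E_s/s$ is nonincreasing, for $1\le s\le s'\le t$ we obtain

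$$S_s\ge\frac{sE_T}{\sqrt2\,T}\ge10Hs^2\log d,\qquad S_{s'}\le dTE_s\le d^2S_s .$$

Lemma 4.2 applies at time $t$ and completes the induction. At $t=T$ it also contradicts $f(\theta_T)\le\epsilon$.

Therefore $E_T<15HT^2\log d$. With (6), for large $d$,

$$T^4\ge\frac{\rho N}{675H^3(\log d)^2}\ge\frac N{(\log d)^5}.\qquad∎$$

## Appendix B. Proofs for SignGD

### B.1 Proof of Lemma 4.5

We have $\mathrm{sign}(g_s)=\mathrm{sign}(r_s)$, and each residual changes by at most $2\eta$ per step. Suppose $V_n>\max\{V_0-\eta/2,2\eta\}$. Let $i$ and $j$ maximize and minimize $r_n$, and put $G_s=r_{s,i}-r_{s,j}$. Then

$$G_{s+1}=G_s-\eta(\mathrm{sign}\,r_{s,i}-\mathrm{sign}\,r_{s,j}).$$

An increase requires $G_s<0$, and then $G_{s+1}<2\eta$. Working backward from $G_n>2\eta$, we see that $G_s$ never increases. A decrease would give $V_n\le V_0-\eta$, so $G_s=V_n$ throughout.

It follows that $r_{s,i}$ and $r_{s,j}$ have the same nonzero sign for each $s<n$. One of them exceeds $2\eta$ in absolute value, so this sign does not depend on $s$. Put $y_s=\theta_s-\log p$. Since $G_0>V_0-\eta/2$,

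$$y_{0,i}>\max y_0-\eta/2,\qquad y_{0,j}<\min y_0+\eta/2 .$$

**Case 1: the sign is negative.** Define

$$b_s=\exp(y_s-s\eta-\max y_0)\le1,\qquad Z_s=\mathbb E_pb_s,\qquad A_s=\{l:b_{s,l}\ge Z_s\},\qquad\pi_s=p(A_s)>0 .$$

Then $e^{r_s}=b_s/Z_s$. Step $s$ multiplies the coordinates of $b_s$ in $A_s$ by $e^{-\eta}$ or $e^{-2\eta}$, and fixes the others.

For $s<n$ we have $Z_s>b_{s,i}=b_{0,i}>e^{-\eta/2}$. A coordinate that has been multiplied is at most $e^{-\eta}$, so $A_0,\dots,A_{n-1}$ are disjoint. Consequently $b_{s,l}=b_{s-1,l}<Z_{s-1}$ for $l\in A_s$ and $1\le s<n$.

The positive and negative parts of $b_{s+1}-Z_{s+1}$ have equal means. Hence, for $1\le s\le n-2$,

$$\begin{aligned}\pi_sZ_{s+1}(1-e^{-\eta/2})&\le\mathbb E_p(Z_{s+1}-b_{s+1})^+=\mathbb E_p(b_{s+1}-Z_{s+1})^+\\&\le\pi_{s+1}(Z_s-Z_{s+1})\le\pi_{s+1}\pi_sZ_{s-1}(1-e^{-2\eta}).\end{aligned}$$

This gives $\pi_{s+1}\ge Z_{s+1}/(4Z_{s-1})$. The $n-2$ ratios $Z_{s+1}/Z_{s-1}$ have product $Z_{n-1}Z_{n-2}/(Z_0Z_1)\ge e^{-\eta}$. By the AM–GM inequality,

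$$1\ge\sum_{s=1}^{n-2}\pi_{s+1}\ge\frac{n-2}4e^{-\eta/(n-2)},$$

which contradicts the choice of $n$.

**Case 2: the sign is positive.** Now let $b_s=\exp(y_s+s\eta-\min y_0)\ge1$ and $A_s=\{l:b_{s,l}\le Z_s\}$, with $Z_s$ and $\pi_s$ defined as before. Step $s$ multiplies the coordinates in $A_s$ by at least $e^\eta$, and fixes the others. For $s<n$ we have $Z_s<b_{s,j}<e^{\eta/2}$, so the sets $A_s$ are again disjoint.

Let $s\in\{0,1\}$. On $A_s$ we have $(b_s+b_{s+1})/2\ge e^{\eta/2}>Z_{s+1}$, that is, $b_{s+1}-Z_{s+1}>(b_{s+1}-b_s)/2$. On $A_{s+1}$ we have $b_{s+1}=b_s>Z_s$. Therefore

$$\tfrac12(Z_{s+1}-Z_s)<\mathbb E_p(b_{s+1}-Z_{s+1})^+=\mathbb E_p(Z_{s+1}-b_{s+1})^+\le\pi_{s+1}(Z_{s+1}-Z_s).$$

So $\pi_1,\pi_2>1/2$, which contradicts disjointness. ∎

### B.2 Proof of Theorem 4.6

We may assume $V_0>0$.

(a) Here $\eta\le1<5\log(5/4)$, so Lemma 4.5 applies to every block of at least $7$ steps. Splitting the run into $\lfloor T/7\rfloor\ge2V_0/\eta-1$ such blocks gives $V_T\le2\eta$. By (1), $f(\theta_T)\le\eta^2/2$.

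(b) The least admissible $n$ in Lemma 4.5 is $n(\eta)=O(1+\eta/\log(2+\eta))$. In stage $j=0,1,\dots$, take $n(\eta_j)$ steps of size $\eta_j=\frac25(\frac45)^jV_0$. By induction, the span after $j$ stages is at most $(\frac45)^jV_0$. By (1), $O(\log(2+V_0^2/\epsilon))$ stages suffice.

Separating the stages with $\eta_j\ge\sqrt{V_0}$ from the rest gives

$$\sum_j\frac{\eta_j}{\log(2+\eta_j)}=O\Big(\frac{V_0}{\log(2+V_0)}+\sqrt{V_0}\Big).$$

Both $\sqrt{V_0}$ and $\log(2+V_0)$ are $O(1+V_0/\log(2+V_0))$, which proves the claim. ∎

### B.3 Proof of Theorem 4.7

Let $k_t=\lfloor d/\lceil2H\rceil^t\rfloor$. We claim that the first $k_t$ logits are equal at time $t$. This holds at $t=0$. If it holds at time $t$, then $q_{t,i}\le1/k_t<p_i$ for all $i\le k_{t+1}$. These coordinates receive the same update, which proves the claim.

Now $k:=k_T\ge d^{1-\tau-o(1)}$, and $q_T$ conditioned on $[k]$ is uniform. With $H_k=\sum_{i\le k}1/i$, the chain rule for KL gives

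$$f(\theta_T)\ge\sum_{i\le k}\frac1{iH}\log\frac k{iH_k}=(1-o(1))\frac{(\log k)^2}{2H}.$$

The theorem follows from $f(0)\sim H/2$. ∎

## Appendix C. Proof for Adam

Positive constants $c,C$ depend only on $(\beta_1,\beta_2)$ and may change between lines. We decrease $\bar\eta\le1/2$ finitely many times. Rescale by

$$x_t=\frac{r_t}\eta,\qquad a_t=\frac{g_t}{\eta p}=\frac{e^{\eta x_t}-1}\eta,\qquad\zeta=\frac\xi{\eta p}\in[\xi,1]^d .$$

Starting from zero at $t=-1$, define

$$\begin{aligned}m_t&=\beta_1m_{t-1}+(1-\beta_1)a_t,&v_t&=\beta_2v_{t-1}+(1-\beta_2)(a_t^2+\zeta^2),\\w_t&=\beta_1w_{t-1}+(1-\beta_1)v_t,&n_t&=\beta_1n_{t-1}+(1-\beta_1)(a_t^2+\zeta^2).\end{aligned}$$

Put $\hat m_t=m_t/(1-\beta_1^{t+1})$ and $\hat v_t=v_t/(1-\beta_2^{t+1})$. Then

$$u_t=\hat m_t/h_t,\qquad h_t:=\sqrt{\hat v_t-\zeta^2}+\zeta\ge\sqrt{\hat v_t},\qquad\mathbb E_p\hat m_t=0 .$$

The last identity holds because every gradient sums to zero. Finally, set

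$$\kappa_j=\frac1{1-\beta_j},\qquad K=\sqrt{\kappa_2/\kappa_1},\qquad\Lambda=\kappa_2-\kappa_1>0.$$

### C.1 Single-Coordinate Estimates

**Lemma C.1 (Update size).** *We have $|u_t|\le K$, $\ |\hat m_t|\le C\sqrt{v_t}$, and $cv_t\le w_t\le Cv_t$. For $t\ge1$,*

$$u_t^2\le1+\Lambda\log(w_t/w_{t-1}).\tag{7}$$

*Proof.* Jensen's inequality gives $\hat m_t^2\le n_t/(1-\beta_1^{t+1})$. Since $\beta_1<\beta_2$,

$$u_t^2\le\hat m_t^2/\hat v_t\le n_t/v_t\le K^2.$$

This gives the first two claims. The bounds on $w_t$ follow from its definition and $v_{t-k}\le\beta_2^{-k}v_t$.

Moving averages commute, so we also have $w_t=\beta_2w_{t-1}+(1-\beta_2)n_t$. Put $z=w_t/w_{t-1}-1$. Then $v_t=(1+\kappa_1z)w_{t-1}$ and $n_t=(1+\kappa_2z)w_{t-1}$. Both $1+z$ and $1+\kappa_1z$ are positive, and $\kappa_1\ge1$. Hence

$$\frac{n_t}{v_t}-1=\frac{\Lambda z}{1+\kappa_1z}\le\frac{\Lambda z}{1+z}\le\Lambda\log(1+z).\qquad∎$$

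The residuals evolve by

$$x_{t+1}=x_t-u_t+\bar u_t,\qquad\bar u_t:=-\frac1\eta\log\sum_iq_{t,i}e^{-\eta u_{t,i}}\in[-K,K].\tag{8}$$

In particular, $|x_{t+1}-x_t|\le2K$.

**Lemma C.2 (Sign-like updates).** *We have $\sqrt{v_t}\le C(1+|a_t|)$. There is a constant $C_0$ such that, wherever $x_t\ne0$,*

$$|u_t-\mathrm{sign}(x_t)|\le C_0\big(1/|x_t|+\eta\big).$$

*Proof.* By (8), for $0\le k\le t$,

$$|a_{t-k}-a_t|\le(1+\eta|a_t|)\,2Kk\,e^{2Kk\eta}.$$

In both bias-corrected averages, the weights sum to one and lag $k$ has weight at most $\beta_2^k$. Choose $\bar\eta$ with $e^{4K\bar\eta}\le\beta_2^{-1/2}$, so that $\sum_k\beta_2^kk^2e^{4Kk\eta}\le C$. The Cauchy–Schwarz and Minkowski inequalities, with $\zeta\le1$, give

$$|\hat m_t-a_t|+\big|h_t-|a_t|\big|\le C(1+\eta|a_t|).$$

This proves the first claim. The second follows from

$$u_t-\mathrm{sign}(x_t)=\frac{u_t(|a_t|-h_t)+\hat m_t-a_t}{|a_t|},\qquad|a_t|\ge\tfrac12\min\{|x_t|,1/\eta\}.\qquad∎$$

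### C.2 A Lyapunov Function

Let $R=8C_0+2K+1$, and require $\bar\eta\le1/(8C_0)$. The two lemmas give

$$\begin{aligned}|x_{t+1,i}|>R&\ \Longrightarrow\ u_{t,i}\,\mathrm{sign}(x_{t+1,i})\ge\tfrac34\ \text{ and }\ v_{t,i}\ge c,\\|x_{t+1,i}|\le R&\ \Longrightarrow\ w_{t,i}\le C.\end{aligned}\tag{9}$$

Let $P_t=\max_ix_{t,i}\ge0$ and $Q_t=-\min_ix_{t,i}\ge0$. Define

$$D_t=\max\{P_t,R\}+\max\{Q_t,R\},\qquad\chi_t=\begin{cases}-1&\text{if }P_t\le R+2K,\\+1&\text{if }Q_t\le R+2K<P_t,\\0&\text{otherwise.}\end{cases}$$

In every case $\chi_tx_t\ge-R-2K$. For $t\ge1$, set

$$\psi_t=\sqrt{w_{t-1}}\;e^{\chi_tx_t/\Lambda},\qquad\Phi_t=\mathbb E_p\min\{\psi_t,B\}.$$

Here $B\ge1$ is a constant chosen, using (9), so that $\psi_{t,i}\le B$ whenever $|x_{t,i}|\le R$. Considering the two alternatives in (9) separately gives

$$c\,\mathbb E_p\min\{\sqrt{v_t},1\}\le\Phi_{t+1}\le C\,\mathbb E_p\min\{\sqrt{v_t},1\}.\tag{10}$$

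Since $v_t\ge\beta_2v_{t-1}$, it follows that $\log(\Phi_{t+1}/\Phi_t)\ge-C_1$ for a constant $C_1>0$.

**Lemma C.3 (Descent).** *There are constants $\delta\in(0,1]$ and $R'>R+4K$ such that*

$$\mathcal L_t:=D_t-\frac\Lambda2\,\mathbb E_p\log w_{t-1}-\delta\log\Phi_t$$

*satisfies $\mathcal L_{t+1}\le\mathcal L_t-c$ whenever $t\ge1$ and $\|x_{t+1}\|_\infty\ge R'$.*

*Proof.* **Case 1: both $P_{t+1}$ and $Q_{t+1}$ exceed $R$.** Applying (8) and (9) to the two extreme coordinates of $x_{t+1}$ gives $D_{t+1}\le D_t-3/2$. By (7), the second term of $\mathcal L$ increases by at most $1/2$. If $\delta\le1/(2C_1)$, the same holds for the third term. Thus $\mathcal L_{t+1}\le\mathcal L_t-1/2$.

**Case 2: one of them is at most $R$.** The other is at least $R'>R+4K$, so $\chi_t=\chi_{t+1}=:\chi\in\{\pm1\}$ and $\chi x_{t+1}\ge-R$. Put

$$U=\chi u_t,\qquad\bar U=\chi\bar u_t,\qquad\sigma^2=\mathbb E_p(1-U)^2 .$$

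*Step 1: the common drift.* We have $\mathbb E_pa_t=0$ and $\chi a_t\ge-C$. Hence $\|q_t-p\|_1=\eta\,\mathbb E_p|a_t|\le C\eta$. Jensen's inequality and Hoeffding's lemma give $|\bar u_t-\sum_iq_{t,i}u_{t,i}|\le K^2\eta/2$. Therefore

$$|\bar U-\mathbb E_pU|\le C\eta,\qquad|1-\bar U|\le\sigma+C\eta.\tag{11}$$

*Step 2: the span.* Let $j$ maximize $\chi x_{t+1}$. Then $D_{t+1}=R+\chi x_{t+1,j}$ and $D_t\ge R+\chi x_{t,j}$. Since $\chi x_{t,j}\ge R'-2K$, Lemma C.2 and (11) give

$$D_{t+1}-D_t\le\bar U-U_j\le\mathbb E_pU-1+\frac{C_0}{R'-2K}+C\eta.\tag{12}$$

*Step 3: growth of $\Phi$.* By (7) and (8),

$$\Lambda\log\frac{\psi_{t+1}}{\psi_t}\ge\frac{U^2-1}2+\bar U-U=\frac{(1-U)^2}2-(1-\bar U).$$

Let $\lambda=e^{-|1-\bar U|/\Lambda}\le1$. Every coordinate then satisfies $\min\{\psi_{t+1},B\}\ge\lambda\min\{\psi_t,B\}$.

Let $A=\{i:U_i<3/4\}$. On $A$ we have the stronger bound $\lambda\psi_t\le e^{-1/(32\Lambda)}\psi_{t+1}$. Moreover, (9) forces $|x_{t+1}|\le R$ on $A$, so $c\sqrt{v_t}\le\psi_{t+1}\le B$ there. It follows that

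$$\Phi_{t+1}-\lambda\Phi_t\ge c\,\mathbb E_p[\sqrt{v_t}\,\mathbf 1_A].$$

Outside $A$ we have $\sqrt{v_t}\le h_t\le\frac43\chi\hat m_t$. The identity $\mathbb E_p\hat m_t=0$ now gives

$$\mathbb E_p[\sqrt{v_t}\,\mathbf 1_{A^c}]\le\tfrac43\mathbb E_p[\chi\hat m_t\mathbf 1_{A^c}]=-\tfrac43\mathbb E_p[\chi\hat m_t\mathbf 1_A]\le C\,\mathbb E_p[\sqrt{v_t}\,\mathbf 1_A].$$

By (10), the last two displays yield $\Phi_{t+1}-\lambda\Phi_t\ge c_2\Phi_{t+1}$. The constant $c_2\in(0,1)$ does not depend on $\delta$, $R'$ or $\eta$. Using (11),

$$\log(\Phi_{t+1}/\Phi_t)\ge c_2-\sigma/\Lambda-C\eta.\tag{13}$$

*Step 4: combining the bounds.* Note that $\mathbb E_pU-1-\frac12\mathbb E_p(U^2-1)=-\sigma^2/2$. So (7), (12) and (13) give

$$\begin{aligned}\mathcal L_{t+1}-\mathcal L_t&\le-\frac{\sigma^2}2+\frac{\delta\sigma}\Lambda-\delta c_2+\frac{C_0}{R'-2K}+C\eta\\&\le\frac{\delta^2}{2\Lambda^2}-\delta c_2+\frac{C_0}{R'-2K}+C\eta .\end{aligned}$$

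Take $\delta=\min\{1,1/(2C_1),c_2\Lambda^2\}$. Then take $R'$ large and $\bar\eta$ small enough that the last two terms sum to at most $\delta c_2/4$. The right side is then at most $-\delta c_2/4$. ∎

### C.3 Proof of Theorem 5.1

We have $w_t\ge c\xi^2$ and, by (10), $c\xi\le\Phi_{t+1}\le B$. Also $\mathbb E_p|a_t|=\|g_t\|_1/\eta\le2/\eta$. Lemmas C.1 and C.2 and Jensen's inequality therefore give $\mathbb E_p\log w_t\le2\log(C/\eta)$. Since $\xi\le\eta\le1/2$,

$$|\mathcal L_t-D_t|\le C\log(1/\xi)\qquad\text{for all }t\ge1.$$

Call a time $t\ge1$ *good* if $\|x_t\|_\infty<R'$. At a good time $D_t\le2R'$, and (1) gives $f(\theta_t)\le R'^2\eta^2/2$. If $1\le s<t$ and none of $s+1,\dots,t$ is good, Lemma C.3 yields

$$D_t+c(t-s)\le D_s+C\log(1/\xi).\tag{14}$$

Take $s=1$, where $D_1\le V_0/\eta+C$. Since $D_t\ge0$, there is a good time $t_0\le C(V_0/\eta+\log(1/\xi))$.

Now let $t>t_0$ be a time that is not good, and let $s$ be the last good time before it. Then (14) bounds both $t-s$ and $D_t$ by $C\log(1/\xi)$. The first bound is the recurrence claim. The second, together with $V_t\le\eta D_t$ and (1), gives $f(\theta_t)\le C\eta^2\log^2(1/\xi)$. ∎
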